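# Optimal Regret for Quantum Bandits with Adversarially Corrupted Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reward oracles reduce the minimax regret of $K$-armed bandits from $\sqrt{KT}$ to a quantity logarithmic in $T$. This speedup relies on long coherent sequences of oracle calls, and one faulty call can spoil a whole sequence. We study an adaptive adversary who may replace the oracles by arbitrary quantum channels, at total diamond distance $C$ from the true ones. We prove that the minimax regret is $\Theta(K\log(1+T/K)+C)$. Our algorithm, QUART, attains this rate without knowing $C$ or $T$. We also show that its long coherence times are necessary: a learner that measures whenever it changes arms cannot be robust and also beat the classical rate. For quantum linear bandits in dimension $d$, we obtain regret $\widetilde O(d^{3/2})+O(\sqrt d\,C)$, and the corruption term is optimal up to a factor $\sqrt{\log T}$.

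## 1 Introduction

In a quantum bandit, pulling an arm means calling a unitary that encodes its reward distribution. Wan et al. [1] showed that this access permits regret $O(K\log T)$ with no dependence on the gaps, whereas classical learners need $\Omega(\sqrt{KT})$. Their analysis, like most later work, assumes ideal oracles. Whether the speedup survives imperfect oracles is a basic concern for the model [4], since faults can destroy the speedup for quantum search [5] and for best-arm identification [6].

For classical bandits, the standard way to pose this question is the adversarial corruption model [7]. There, an unknown corruption level $C$ costs only an additive $O(C)$ [9, 10]. These methods use a reward sample from every pull, so on quantum oracles they give only $O(\sqrt{KT}+C)$. To our knowledge, no better guarantee was known for adversarially corrupted oracles.

We determine the minimax regret of this problem up to absolute constants, using an algorithm named QUART (**QU**antum **A**rms, **R**eplayed **T**ournaments). Our results are the following.

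- **Optimal regret.** QUART has regret $O(K\log(1+T/K)+C)$ against an adaptive adversary, and no learner does better even if it knows $C$ and $T$. Robustness therefore costs only a constant factor when $C=0$, and the coefficient of $C$ is independent of $K$ and $T$.
- **Necessity of long coherence.** A learner that measures whenever it changes arms cannot guarantee regret $o(\sqrt{KT})+KC$. More generally, the optimal rate requires coherence over $\Omega(T/\log^2T)$ rounds.
- **Linear bandits.** One unit of corruption costs $\widetilde\Theta(\sqrt d)$, and the regret remains polylogarithmic in $T$.

**Related work.** Regret with ideal quantum oracles is studied in [1, 2, 3]. In particular, Liu, Li and Lui [2] give lower bounds, and we claim no novelty for the case $C=0$. Chen and Cai [4] consider noise-resilient variants of quantum bandit algorithms. Buchholz et al. [6] show that the query advantage can vanish when the arms are general channels.

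On the classical side, Gupta et al. [8] sample arms at random, at rates set by gap estimates that are renewed in every epoch, and pay $O(KC)$. Hu and Chen [10] remove the factor $K$ by fixing the epoch lengths in advance and giving all unused probability to the estimated best arm; see also [11]. We use both devices. Our estimator uses the repetition schedule of robust phase estimation [14, 15]. A single path of our tournament is an elimination scheme in the style of [16], with a random sample added as in [17]. The factor $\sqrt d$ appears for classical misspecified and corrupted linear bandits in [18, 19].

| Setting | Algorithm | Regret | Allows corruption |
|---|---|---|---|
| $K$ arms | QUCB [1] | $K\log T$ | no |
| | Tsallis-INF [9], measuring every call | $\sqrt{KT}+C$ | yes |
| | QUART (Theorem 1) | $K\log(1+T/K)+C$ | yes |
| | Lower bound (Theorem 2) | $K\log(1+T/K)+C$ | – |
| Linear | QLinUCB [1] | $\widetilde O(d^2)$ | no |
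| | Lin-QUART (Theorem 4) | $\widetilde O(d^{3/2})+\sqrt d\,C$ | yes |
| | Lower bound (Theorem 4) | $\min\{T,\ C\sqrt{d/\log T}\}$ | – |

*Table 1: Regret up to absolute constants. The notation $\widetilde O$ hides powers of $\log(dT)$.*

## 2 Preliminaries

There are $K\ge2$ arms. Following [1], arm $k$ is an unknown unitary $O_k$ with
$$O_k|0\rangle=\sum_\omega\sqrt{P_k(\omega)}\,|\omega\rangle|y_k(\omega)\rangle,\qquad y_k(\omega)\in[0,1].$$
Its mean is $\mu_k=\sum_\omega P_k(\omega)y_k(\omega)$. Fix an optimal arm $k^*$, which need not be unique, and write $\mu^*=\mu_{k^*}$ and $\Delta_k=\mu^*-\mu_k$. Let $\mathcal U_k$ be the unitary channel that applies $O_k$, $O_k^\dagger$ or the identity according to a control register.

In round $t$ the learner classically chooses an arm $I_t$ and makes one call to it. Between calls it may store, process and measure quantum registers without error. The regret is
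$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$

**Corruptions.** The *history* consists of all past arms, random choices and measurement outcomes. The adversary knows the instance, the algorithm and the history. Before $I_t$ is drawn, it chooses a channel $\mathcal N_{t,k}$ on the query register for every arm $k$. The call then applies $\mathcal N_{t,I_t}$ in place of $\mathcal U_{I_t}$. This is the timing of [7, 8], and the adversary's memory is classical. We set
$$c_t=\max_k\tfrac12\|\mathcal N_{t,k}-\mathcal U_k\|_\diamond\in[0,1],\qquad C=\mathbb E\sum_{t=1}^Tc_t .$$
This covers both a few completely corrupted rounds and a small error in every round.

A *window* $W$ is an interval of rounds. Its corruption is $C_W=\sum_{t\in W}c_t$, and its corruption rate is $\rho_W=C_W/|W|$.

**Quantum mean estimation.** We use the following form of amplitude estimation.

**Fact 1** ([12], [13, Theorem 2.3]). *There is an absolute integer $q\ge1$ with the following property. For every integer $i\ge0$, a circuit $\mathsf{QME}_i$ makes $q2^i$ calls to $\mathcal U_k$ and one final measurement. Its output lies in $[0,1]$ and is within $2^{-i}$ of $\mu_k$ with probability at least $0.9$.*

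**Quantum linear bandits.** Here the arms form a known finite set $\mathcal X\subset\mathbb R^d$, and $\mu_x\in[0,1]$ is an unknown linear function of $x$. The corruptions need not respect the linear structure.

## 3 Quantum Multi-Armed Bandits with Corrupted Oracles

**Main idea.** An adversary who sees an estimation circuit begin can spoil it by corrupting its next call. We therefore scatter the calls of each circuit over random rounds of a long window, and fill the other rounds with a *trusted arm*. Running circuits of several lengths gives a *probe*, which uses $O(n)$ pulls in expectation and has error about $1/n+\rho_W$. Since the windows are fixed in advance, the adversary cannot shorten them to increase $\rho_W$.

The main difficulty is choosing the trusted arm. There are about $\log(T/K)$ epochs, so each arm may cost only constant regret per epoch. This buys only constant confidence, while trusting a bad arm costs an entire epoch. We raise the confidence through successive levels of elimination, each with fewer candidates and a shorter window. Short windows are cheap to corrupt, so we replay each level many times and use a randomly chosen replay.

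**Algorithm.** Algorithm 1 defines a probe. Its integer confidence multiplier $\nu$ equals $1$ except in Section 4.2.

Many probes may be active at once. In each round, one fresh random draw selects at most one scale of one active probe, with the stated probabilities. If it selects none, the learner pulls the trusted arm and discards the result.

> **Algorithm 1: Probe$(k,n,W)$, for an arm $k$, a budget $n\ge1$ and a window $W$**
>
> 1. Set $J=\lceil\log_2(8n)\rceil$. For each scale $i=0,\dots,J$, prepare $r_i=300\nu(J-i+1)$ copies of $\mathsf{QME}_i$ in separate registers.
> 2. In each round of $W$, scale $i$ is selected with probability $p_i=2q2^ir_i/|W|$. When it is, pull arm $k$ and use the call to advance an unfinished copy of that scale, if there is one.
> 3. At the end of $W$, measure all copies. Let $y_i$ be the median output at scale $i$, or $0$ if some copy of that scale is unfinished.
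> 4. Return $y_{i'}$ for the largest $i'$ such that $|y_i-y_{i-1}|\le3\cdot2^{-i}$ for all $1\le i\le i'$.

QUART is given in Algorithm 2. Its parameters are
$$\beta=40,\qquad\kappa=38400q,\qquad h=\lceil\log_{256}K\rceil,\qquad N_m=256^h2^m,\qquad\ell_m=32\beta\kappa N_m .$$
Epoch $m$ lasts $4\ell_m$ rounds. Within an epoch we write $N$, $\ell$ and $g_k$ for $N_m$, $\ell_m$ and $g_k^m$.

The tournament has levels $j=1,\dots,L$, where $L=\lfloor\log_{16}N\rfloor$. Counting rounds from the start of the tournament, level $j$ consists of the windows
$$W_{j,i}=\big(\ell+(i-2)2^{-j}\ell,\ \ \ell+(i-1)2^{-j}\ell\big],\qquad0\le i<2^j. \tag{1}$$
The children of $W_{j,i}$ are $W_{j+1,2i}$ and $W_{j+1,2i+1}$. All windows lie in $(0,2\ell]$, the windows of one level are disjoint, and every window ends before its children begin. Different levels run concurrently.

> **Algorithm 2: QUART**
>
> Set $g_k^0=1$ for all $k$, and choose any trusted arm $k_1$. For epochs $m=1,2,\dots$:
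>
> 1. **Refresh** (one window $W$ of $\ell$ rounds). Compute $v=\mathrm{Probe}(k_m,N,W)$ and $\hat\mu_k=\mathrm{Probe}(k,\beta/g_k^{m-1},W)$ for all $k$. Set
> $$g_k^m=\max\{2^{-m},\ g_k^{m-1}/4,\ v-\hat\mu_k\}.$$
> 2. **Tournament** ($2\ell$ rounds). Form a set $S$ by drawing $16^{h+1}$ arms uniformly with replacement. In each window $W=W_{j,i}$:
>    - The input is $[K]$ if $j=1$, and the parent's output otherwise. If $j=h$, add $S$ to it.
>    - Give each input arm with $16^j\le Ng_k$ the score $\mathrm{Probe}(k,\beta4^j/g_k,W)-g_k$. Remove the arm if its score is below $v$.
>    - Output the remaining arms. If more than $s_j$ remain, keep only the $s_j$ highest scores. Here $s_j=16^{2h-j}$ for $j<h$, and $s_j=1$ for $j\ge h$.
> 3. **Confirmation** (one window $W$ of $\ell$ rounds). Draw $\theta$ uniformly from $[0,1)$. If $W_{L,\lfloor2^L\theta\rfloor}$ output an arm $k$, call it the *challenger* and give it the score $\mathrm{Probe}(k,\beta\sqrt{N/g_k},W)-g_k$. If this score is at least $v$, set $k_{m+1}=k$. In all other cases set $k_{m+1}=k_m$.

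Since $Ng_k\ge16^{2h}$, every input arm is scored at levels $j\le2h$. At later levels there is at most one input arm.

**An example showing why the levels are replayed.** Suppose that all suboptimal arms have a constant gap and that one of them is trusted. If level $j$ were played once, the adversary could eliminate $k^*$ by corrupting that window. It would spend $2^{-j}\ell$ and cause regret $\Omega(\ell)$ in the next epoch. In QUART, the challenger descends from that window with probability only $2^{-j}$. The expected damage through it is thus proportional to the corruption spent.

**Regret bound.** The next two theorems are proved in Appendices A.1 and A.2.

**Theorem 1.** *For every instance, adversary and horizon $T$, QUART satisfies*
$$R(T)=O\big(K\log(1+T/K)+C\big).$$

**Theorem 2.** *Let $K\ge2$, $T\ge1$ and $0\le C\le T$. For every learner there are an instance and an adversary with corruption at most $C$ such that*
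$$R(T)=\Omega\big(K\log(1+T/K)+C\big).$$

**Remark 1.** For $T\gg K$, the classical minimax regret is $\Theta(\sqrt{KT}+C)$. Quantum oracles therefore improve its order exactly when $C=o(\sqrt{KT})$.

**Remark 2.** If every call suffers noise of strength at most $\rho$, the regret is $O(K\log(1+T/K)+\rho T)$. Neither $\rho$ nor the form of the noise has to be known.

## 4 Extensions

### 4.1 Learners with Short Coherence

QUART keeps registers coherent for a constant fraction of an epoch while it pulls other arms. We show that this cannot be avoided.

Call a learner *$\tau$-limited* if, between any two successive pulls of the same arm that are more than $\tau$ rounds apart, it completely measures all its registers. A learner that measures everything at least once every $\tau$ rounds is $\tau$-limited. A learner that runs mean estimation on one arm at a time, such as QUCB, is $1$-limited. The following theorem is proved in Appendix A.3.

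**Theorem 3.** *Suppose that a $\tau$-limited learner satisfies $R(T)\le B+\alpha C$ for all instances and adversaries, where $B\ge K$ and $\alpha\ge0$. Then*
$$B=\Omega\left(\sqrt{\frac{KT}{1+\alpha\tau/K}}\right).$$

**Remark 3.** For $\tau=1$ and $\alpha\le K$, this is the classical rate $\Omega(\sqrt{KT})$. For $\alpha=O(1)$, $B=O(K\log T)$ and $T\gg K\log^2T$, it forces $\tau=\Omega(T/\log^2T)$.

### 4.2 Quantum Linear Bandits

We combine probes with a standard consequence of optimal design.

**Fact 2** ([18, Section 4]). *There is an integer $D=O(d\log(2d))$ such that every finite $\mathcal Y\subset\mathbb R^d$ has a core of at most $D$ points with the following property. From the values of a linear function on the core, each known within $\epsilon$, weighted least squares recovers all its values on $\mathcal Y$ within $\epsilon\sqrt{2d}$.*

We do not optimize logarithms here, so high-confidence probes can replace the tournament. Given $T\ge2$, set
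$$\nu=\lceil\ln(DT^3)\rceil,\qquad n_0=\lceil32\sqrt{2d}\rceil,\qquad\ell_m=\kappa\nu Dn_02^m .$$

> **Algorithm 3: Lin-QUART**
>
> Set $g_x^0=1$ for all $x$, and choose any trusted arm $x_1$. Epoch $m=1,2,\dots$ is one window of $\ell_m$ rounds.
>
> 1. For $0\le i<m$, let $\mathcal X_i=\{x:2^{-i-1}<g_x^{m-1}\le2^{-i}\}$. Probe each point of its core with budget $n_02^i$, and obtain $\hat\mu_x$ for $x\in\mathcal X_i$ from Fact 2.
> 2. Let $v_m=\max_x(\hat\mu_x-g_x^{m-1}/16)$, and let $x_{m+1}$ attain this maximum.
> 3. Set $g_x^m=\min\{1,\max\{2^{-m},\ g_x^{m-1}/4,\ v_m-\hat\mu_x\}\}$.

The guarantee and its matching corruption term are proved in Appendix A.4.

**Theorem 4.** *Lin-QUART satisfies $R(T)=\widetilde O(d^{3/2})+O(\sqrt d\,C)$. Conversely, for $d,T\ge2$ and $1\le C\le T$, there is an arm set on which every learner has worst-case regret $\Omega(\min\{T,\ C\sqrt{d/\log T}\})$.*

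**Remark 4.** We do not claim that the term $\widetilde O(d^{3/2})$ is optimal. See [2] for the dependence on $d$ with ideal oracles.

## 5 Conclusion

The minimax regret of quantum multi-armed bandits with corrupted oracles is $\Theta(K\log(1+T/K)+C)$. Attaining it requires interleaving long coherent computations, and does not require knowing the corruption level. Our model treats the learner's own gates and memory as reliable. Two questions left open are the exact rate for linear bandits and the effect of an adversary with quantum memory.

## A Proof Details

### A.1 Proof of Theorem 1

#### A.1.1 Notations

We let the last epoch run to completion with $c_t=0$ for $t>T$, which can only increase the regret. Let $C_m$ be the total corruption in epoch $m$, and define
$$\rho_m=C_m/\ell_m,\qquad G_m=\Delta_{k_m},\qquad g_*^m=g_{k^*}^m,\qquad\omega_m=K+\mathbb EC_m .$$
Note that $N_m2^{-m}\le256K$ and $N_m\rho_m\le C_m$. The refresh and confirmation windows have corruption rate at most $\rho_m$.

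The *path* of $\theta$ consists of the windows $W_{j,\lfloor2^j\theta\rfloor}$ for $1\le j\le L$. We denote the largest corruption rate on it by $\rho^\star$. An arm *passes* in a window if it receives a score of at least $v$ there. All constants hidden by $O(\cdot)$ are absolute.

#### A.1.2 Lemmas for Proving Theorem 1

**Lemma 1.** *A probe with budget $n$ is selected with probability at most $\kappa\nu n/|W|$ in each round of $W$. Its output $\hat\mu$ satisfies*
$$|\hat\mu-\mu_k|\le\kappa\rho_W+\xi/n$$
*for a random variable $\xi\ge0$. Given the history at the start of $W$, we have $\mathbb E\xi^2\le1$ and $\Pr[\xi>1]\le e^{-\nu}$.*

*Proof.* The first claim follows from $\sum_i(J-i+1)2^i\le4\cdot2^J\le64n$.

Let $X_i$ be the sum of $c_t$ over the rounds in which scale $i$ is selected. Call scale $i$ *faulty* if one of the following events occurs.

(a) Some copy is unfinished. The number of selections is binomial, with mean twice the required $q2^ir_i$. By the Chernoff bound, this event has probability at most $e^{-r_i/4}$.

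(b) $X_i>2p_iC_W+r_i/10$. Each $c_t$ is fixed before the draw in round $t$, and $1+p_i(e^{c_t}-1)\le e^{2p_ic_t}$. Hence $\mathbb E\exp(X_i-2p_iC_W)\le1$, and this event has probability at most $e^{-r_i/10}$.

(c) All copies finish, and more than $X_i+r_i/5$ of them err by more than $2^{-i}$. To bound this, condition on the history just before the copies are measured. Each copy has undergone a fixed sequence of channels on its own registers, so the outputs are independent. By Fact 1 and the triangle inequality for the diamond norm, a copy errs with probability at most $0.1$ plus the sum of $c_t$ over its calls. The expected number of errors is thus at most $r_i/10+X_i$. By Hoeffding's inequality, this event has probability at most $e^{-r_i/50}$.

Scale $i$ is therefore faulty with probability at most $3e^{-6\nu(J-i+1)}$. Let $F$ be the smallest faulty scale, with $F=J+1$ if there is none.

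Suppose that $i<F$ and $2^{-i}\ge40q\rho_W$. Then $2p_iC_W=4q2^ir_i\rho_W\le r_i/10$. At most $2r_i/5$ copies err, so $|y_i-\mu_k|\le2^{-i}$.

Let $i_0$ be the first index with $i_0=F$ or $2^{-i_0}<40q\rho_W$. If $i_0\ge1$, all consistency checks below $i_0$ succeed, so $i'\ge i_0-1$ and
$$|\hat\mu-\mu_k|\le2^{-(i_0-1)}+3\sum_{i\ge i_0}2^{-i}=8\cdot2^{-i_0}\le320q\rho_W+8\cdot2^{-F}.$$
If $i_0=0$, the bound $8\cdot2^{-i_0}$ is trivial.

Take $\xi=8n2^{-F}\le2^{J-F}$. Then
$$\mathbb E\xi^2\le\tfrac14+3\sum_{a\ge0}4^ae^{-6(a+1)}\le1,\qquad\Pr[\xi>1]\le3\sum_{a\ge1}e^{-6\nu a}\le e^{-\nu}.\qquad\square$$

**Lemma 2.** *In any round, the probes of level $j$ have total selection probability at most $2^{-j}$. The total over all active probes is at most $1$, so QUART is well defined.*

*Proof.* A window of level $j\le h$ has at most $2\cdot16^{2h-j+1}$ input arms, each with budget at most $\beta4^j2^m$. Its budgets sum to at most $32\beta N4^{-j}$.

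A window of level $j>h$ has at most one input arm. That arm is probed only if $16^j\le Ng_k$, in which case its budget is at most $\beta N4^{-j}$.

Since these windows have length $2^{-j}\ell$, Lemma 1 gives the first claim. The budgets in a refresh or confirmation window sum to at most $(\beta+1)N$, which gives the second. $\square$

Call a tournament or confirmation probe of arm $k$ *wild* if $\xi/n>g_k/2$. By Markov's inequality, this has conditional probability at most $4/(ng_k)^2$. Thus
$$\Pr[\text{wild}]\le\frac{16^{-j}}{400}\ \text{ at level }j,\qquad\Pr[\text{wild}]\le\frac1{400}\ \text{ in the confirmation}. \tag{2}$$

The next lemma is a form of the Hardy–Littlewood maximal inequality.

**Lemma 3.** *Let $\bar\rho\le\rho_m$ be the total corruption during the tournament divided by $\ell$. For every outcome of the tournament and every $y>0$,*
$$\Pr_\theta[\rho^\star>y]\le6\bar\rho/y,\qquad\mathbb E_\theta\sqrt{\rho^\star}\le2\sqrt{6\bar\rho}.$$

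*Proof.* Let $W^+$ be the real interval of length $3|W|$ with the same left endpoint as $W$. By (1), if $W$ is on the path of $\theta$, then $\ell+\theta\ell\in W^+$.

Consider the intervals $W^+$ with $\rho_W>y$, and take a minimal subfamily with the same union. No point lies in more than two of its members. Summing over this subfamily, the union has length at most
$$\sum3|W|\le\frac3y\sum C_W\le\frac{6\ell\bar\rho}y .$$
This proves the first bound. The second follows by integrating $\min\{1,6\bar\rho/z^2\}$ over $z>0$. $\square$

Let $\rho'$ be the corruption rate of the refresh window. The following quantities are determined when that window ends:
$$\eta=|v-\mu_{k_m}|,\qquad u_m=G_m+\eta+\kappa\rho',\qquad x_k=(v-\kappa\rho'-\mu_k)_+,\qquad Z=\sum_k\frac{x_k}{g_k}.$$

**Lemma 4.** *Every arm satisfies $\Delta_k\le u_m+x_k$, and $\mathbb EZ\le2K$. Moreover, $N_m\mathbb E\eta=O(\omega_m)$ and*
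$$N_m\mathbb Eu_m\le N_m\mathbb EG_m+O(\omega_m),\qquad N_m\mathbb Eg_*^m\le\tfrac23N_{m-1}\mathbb Eg_*^{m-1}+O(\omega_m).$$

*Proof.* The first claim follows from $\mu^*-v\le G_m+\eta$.

Let $\xi_k$ be the variable of Lemma 1 for the refresh probe of arm $k$. Since $g_k^m\ge v-\hat\mu_k$ and $g_k^m\ge g_k^{m-1}/4$,
$$x_k\le g_k^m+\xi_kg_k^{m-1}/\beta\le(1+\xi_k)g_k^m .$$
This gives $\mathbb EZ\le2K$.

Lemma 1 also gives $\mathbb E\eta\le\kappa\mathbb E\rho_m+1/N$, which implies the claims on $\eta$ and $u_m$. Finally, $\mu_{k_m}\le\mu^*$ implies
$$g_*^m\le2^{-m}+g_*^{m-1}/4+\eta+\kappa\rho_m+\xi_{k^*}g_*^{m-1}/40 .$$
Take expectations and multiply by $N_m=2N_{m-1}$. $\square$

**Lemma 5.** *We have $N_{m+1}\mathbb EG_{m+1}\le\frac12N_m\mathbb EG_m+O(N_m\mathbb Eg_*^m+\omega_m)$.*

*Proof.* We first show that the trusted arm cannot become much worse. Suppose that challenger $k$ is accepted after a probe with budget $n=\beta\sqrt{N/g_k}$. Then $\mu_k\ge v+g_k-\kappa\rho_m-\xi/n$. Hence we always have
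$$G_{m+1}\le G_m+e,\qquad e=\eta+\kappa\rho_m+(\xi/n-g_k)_+, \tag{3}$$
where the last term is $0$ if there is no challenger. Since $(y-g)_+\le y^2/(4g)$, that term has expectation at most $1/N$. Thus $N\mathbb Ee=O(\omega_m)$.

Next we show that the trusted arm usually improves. Condition on the history at the end of the refresh, and let $w=G_m/100$. Suppose for now that $\max\{g_*^m,\eta\}\le w$, so that $v\le\mu^*-99w$. Define $b_k=\Delta_k+g_k/2$, and call arm $k$ *good* if $b_k\le4w$. The arm $k^*$ has $b_{k^*}\le w/2$.

Consider the following failure events. The last three refer to the path of $\theta$.

1. At least $16^h$ arms are good, but $S$ contains none of them.
2. At some level $j<h$, the probe of $k^*$ is wild or more than $s_j/2$ probes are wild.
3. Some probe at level $h$ is wild.
4. Some probe at a later level or in the confirmation is wild.

The first event has probability at most $e^{-16}$, because $K\le16^{2h}$. A window of level $j<h$ has at most $16s_j$ inputs, and one of level $h$ has at most $2\cdot16^{h+1}$. The draw $\theta$ is independent of the tournament. By (2) and Markov's inequality, the four events have total probability at most
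$$e^{-16}+\frac{33/15+32+1}{400}<0.1 .$$
By Lemma 3, the further event $\kappa\max\{\rho^\star,\rho_m\}>w$ has probability at most $7\kappa\mathbb E\rho_m/w$, where the expectation is also conditional.

Assume that none of these events occurs. Then every score $\sigma_k$ on the path or in the confirmation satisfies
$$\mu^*-3b_k-w\le\sigma_k\le\mu^*-b_k+w. \tag{4}$$
We claim that a good arm enters level $h$.

**Case 1:** At least $16^h$ arms are good. Then $S$ contains one.

**Case 2:** Fewer than $16^h$ arms are good. Suppose that $k^*$ enters level $j<h$. Its score is at least $\mu^*-2.5w$, so it passes. By (4), every arm that has a probe that is not wild and scores at least as high is good. Hence at most $16^h+s_j/2\le s_j$ arms, including $k^*$, score that high, and $k^*$ is kept. By induction it enters level $h$.

By (4), a good arm scores at least $\mu^*-13w\ge v$. Level $h$ therefore outputs an arm $k$ with $b_k\le14w$. All later scores of this arm are at least $\mu^*-43w\ge v$. It becomes the trusted arm, and $G_{m+1}\le14w$.

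In every other situation we use (3). If $\max\{g_*^m,\eta\}>w$, we also have $G_m\le100(g_*^m+\eta)$. Removing the conditioning gives
$$\mathbb EG_{m+1}\le(0.14+0.1)\mathbb EG_m+700\kappa\mathbb E\rho_m+100\,\mathbb E[g_*^m+\eta]+\mathbb Ee .$$
Multiplying by $N_{m+1}=2N_m$ completes the proof. $\square$

**Lemma 6.** *With $u_0=0$, the expected regret of epoch $m$ is $O(N_m\mathbb E[u_m+u_{m-1}]+\omega_m)$.*

*Proof.* A probe with budget $n$ makes at most $\kappa n$ pulls in expectation. Pulls of the trusted arm cost at most $4\ell G_m\le4\ell u_m$.

The refresh probes that produce the $\hat\mu_k$ cost at most $\kappa\beta\,\mathbb E\sum_k\Delta_k/g_k^{m-1}$. By Lemma 4 for epoch $m-1$, this is $O(N\mathbb Eu_{m-1}+K)$. For $m=1$ the same bound follows from $g_k^0=1$.

In the tournament and the confirmation we use $\Delta_k\le u_m+x_k$. The terms $u_m$ contribute at most $3\ell u_m$, so it remains to charge $x_k$ for each pull by a probe of arm $k$. Condition on the history at the end of the refresh. We will use the following consequence of Lemma 1:
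$$\text{if }k\text{ passes in }W\text{ and its probe is not wild, then }x_k\le\kappa\rho_W. \tag{5}$$

**Case 1: arms entering the tournament.** Level 1 has two windows and costs at most $8\kappa\beta Z$. Each arm belongs to $S$ with probability at most $16^{h+1}/K\le16^{3-h}$. So the arms of $S$ cost $O(2^h4^h16^{-h}Z)=O(Z)$ at level $h$.

Every other probe at a level $j\ge2$ concerns an arm that passed in the parent window $W$.

**Case 2: the probe in $W$ was not wild.** The two children of $W$ have total length $|W|$. By (5) and Lemma 2, these arms cost at most $2^{-j}|W|\kappa\rho_W=2^{-j}\kappa C_W$ in the children. The windows of each level are disjoint, so the sum over all $W$ and $j$ is at most $\kappa C_m$.

**Case 3: the probe in $W$ was wild.** For a fixed arm and window, this has probability at most $16^{-(j-1)}$ by (2). The new probe costs at most $\kappa\beta4^jx_k/g_k$. Summing over the arms and the $2^j$ windows gives $O(2^{-j}Z)$, and summing over $j$ gives $O(Z)$.

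**Case 4: the confirmation.** Probing challenger $k$ costs at most $\kappa\beta x_k\sqrt{N/g_k}$. This arm passed on the path at level $j_k=\lfloor\log_{16}(Ng_k)\rfloor\in[2h,L]$.

For a fixed $k$, the probability that it is probed there and that the probe is wild is at most $16^{-j_k}/400\le1/(Ng_k)$. These events contribute at most
$$\kappa\beta\sum_k\frac{x_k}{g_k}\cdot\frac1{\sqrt{Ng_k}}\le\kappa\beta Z .$$

If that probe is not wild, (5) gives $x_k\le\kappa\rho^\star$. Since $x_k/g_k\le Z$,
$$x_k\sqrt{N/g_k}=\sqrt{Nx_k\cdot x_k/g_k}\le\sqrt{\kappa N\rho^\star Z}.$$
By Lemma 3, the average of the right side over $\theta$ is $O(\sqrt{N\bar\rho Z})=O(N\bar\rho+Z)$, and $N\bar\rho\le C_m$.

The four cases have total expectation $O(\mathbb E[Z+C_m])=O(\omega_m)$. $\square$

#### A.1.3 Proof for Theorem 1

If $T<K$, then $R(T)\le T=O(K\log(1+T/K))$. Otherwise, since epoch $m$ lasts at least $K2^m$ rounds, the number $M$ of epochs is at most $1+\log_2(T/K)$.

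Let $\Gamma=\sum_{m\le M}\omega_m=KM+C$. The initial values $N_0g_*^0$ and $N_1G_1$ are $O(K)$. Summing the recursion in Lemma 4 gives $\sum_{m\le M}N_m\mathbb Eg_*^m=O(\Gamma)$. Summing Lemma 5 then gives $\sum_{m\le M}N_m\mathbb EG_m=O(\Gamma)$, and Lemma 4 gives the same bound for $\sum_{m\le M}N_m\mathbb Eu_m$. By Lemma 6,
$$R(T)=O(\Gamma)=O\big(K\log(1+T/K)+C\big).\qquad\square$$

### A.2 Proof of Theorem 2

#### A.2.1 Notations

All our lower bounds use one-qubit oracles. An arm with *angle* $\vartheta$ has as its oracle the plane rotation with $|0\rangle\mapsto\cos\vartheta|0\rangle+\sin\vartheta|1\rangle$. Its mean is $\sin^2\vartheta$. We write $T_k$ for the number of pulls of arm $k$.

Let $U$ and $U'$ be the query unitaries for two angles that differ by $\psi\le\pi/2$. The eigenvalues of $U^\dagger U'$ lie in $\{1,e^{\pm\mathrm i\psi}\}$. So on any common input, including ancillas, the two outputs have root fidelity at least $\cos\psi$. In particular, replacing one oracle by the other costs $c_t\le\psi$.

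#### A.2.2 Proof for Theorem 2

**The corruption term.** Choose one of arms 1 and 2 uniformly and give it mean $1$. Give all other arms mean $0$. Replace all oracles by the identity during the first $\lfloor C\rfloor$ rounds. The expected regret in these rounds is at least $\lfloor C\rfloor/2$.

**The logarithmic term.** This term concerns ideal oracles, for which see [2]. For completeness we give a proof by the polynomial method [20].

Let $B$ be the learner's worst-case regret without corruption. Give arm 1 mean $1/4$ and all other arms angle $0$. Some $k\ne1$ has $\mathbb ET_k\le8B/K$. Set $n=\lfloor16B/K\rfloor$. If $n>T/2$, then $B>KT/32$ and we are done, so assume $n\le T/2$.

Let $f(\vartheta)=\Pr[T_k\le n]$ when the angle of arm $k$ is changed to $\vartheta$. Markov's inequality gives $f(0)\ge1/2$. For $\vartheta\in[\pi/4,\pi/2]$, every other arm has gap at least $1/4$, so $f(\vartheta)\le8B/T$.

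Each call to arm $k$ raises the degree in $\vartheta$ of the unnormalized density matrix by at most two. Summing over the histories with at most $n$ such calls, $f$ is a trigonometric polynomial of degree at most $2n$. Thus $e^{2\mathrm in\vartheta}f(\vartheta)$ is a polynomial of degree at most $a=4n$ in $e^{\mathrm i\vartheta}$.

For $a>0$, interpolate this polynomial at the angles $\pi/4+j\pi/(4a)$, where $0\le j\le a$. The nodes $j$ and $j'$ are at distance at least $|j-j'|/(2a)$, so Lagrange's formula gives
$$\frac12\le f(0)\le\frac{8B}T\sum_{j=0}^a\frac{2^a(2a)^a}{j!\,(a-j)!}\le\frac{8B}T(8e)^a\le\frac{8B}Te^{208B/K}.$$
The final bound also holds for $a=0$, when $f$ is constant. Therefore
$$T/K\le16(B/K)e^{208B/K}\le e^{224B/K}-1,$$
that is, $B\ge K\ln(1+T/K)/224$. The larger of the two lower bounds has the claimed order. $\square$

### A.3 Proof of Theorem 3

Set $\phi=K/(1024B)$ and $n=\lfloor16B/(K\phi)\rfloor$.

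In the first environment there is no corruption, arm 1 has angle $\pi/4+\phi$, and all other arms have angle $\pi/4$. Their gaps are at least $\phi/2$. So some $k\ne1$ has $\mathbb ET_k\le4B/(K\phi)$, and hence $\Pr[T_k\le n]\ge3/4$.

In the second environment, arm $k$ has angle $\pi/4+2\phi$, so every other arm has gap at least $\phi/2$. During the $\tau$ rounds after each of the first $n$ pulls of arm $k$, the adversary changes its angle to $\pi/4$. Thus
$$C\le2\phi n\tau\le32\tau B/K .$$

Stop both experiments after round $T$, or just before pull $n+1$ of arm $k$ if that comes first. Call a pull of arm $k$ *fresh* if the arm was not pulled in the preceding $\tau$ rounds. The two stopped experiments differ only in the oracle applied at fresh pulls.

Before each fresh pull, a $\tau$-limited learner has measured all registers since its previous pull of arm $k$, if there was one. Given the classical history, its state is therefore the same in both environments. After the pull, the two states have root fidelity at least $\cos2\phi$.

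The same operations then follow in both environments until the next fresh pull or the stop. By monotonicity of fidelity, the conditional laws of this part of the history have Bhattacharyya coefficient at least $\cos2\phi$. There are at most $n$ fresh pulls, so by induction the laws of the stopped histories have coefficient at least $\cos^n2\phi$. Their total variation distance is at most
$$\sqrt{1-\cos^{2n}2\phi}\le2\phi\sqrt n\le1/4 .$$
Hence $\Pr[T_k\le n]\ge1/2$ in the second environment.

If $n>T/2$, then $B=\Omega(K\sqrt T)$, which suffices. Otherwise the regret in the second environment is at least $\phi T/8$, and the assumed guarantee gives
$$\frac{KT}{8192B}\le B\Big(1+\frac{32\alpha\tau}K\Big).$$
Rearranging proves the theorem. $\square$

### A.4 Proof of Theorem 4

**Upper bound.** By Lemma 1 and the choice of $\ell_m$, the selection probabilities in each round sum to at most $1$. As before, complete the last epoch without corruption. There are $M\le1+\log_2T$ epochs and at most $DT^2$ probes. With probability at least $1-1/T$, all of them have $\xi\le1$.

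The regret is the expectation of $\sum_{t\le T}\mathbb E[\Delta_{I_t}\mid\text{history}]$, and this sum is at most $T$. It therefore suffices to bound the sum on the event above.

Put $\epsilon_m=\kappa\sqrt{2d}\,C_m/\ell_m$. By Lemma 1 and Fact 2, every $x\in\mathcal X_i$ satisfies
$$|\hat\mu_x-\mu_x|\le\epsilon_m+2^{-i}/32\le\epsilon_m+g_x^{m-1}/16 .$$
It follows that
$$\mu^*-\epsilon_m-g_*^{m-1}/8\le v_m\le\mu_{x_{m+1}}+\epsilon_m .$$
Let $u_m=2\epsilon_m+g_*^{m-1}/8$. These inequalities and the update rule give
$$\Delta_{x_{m+1}}\le u_m,\qquad\Delta_x\le u_m+2g_x^m,\qquad g_*^m\le2^{-m}+g_*^{m-1}/4+2\epsilon_m .$$
The middle bound is trivial if $g_x^m=1$. Otherwise it uses $v_m-\hat\mu_x\le g_x^m$ and $g_x^{m-1}\le4g_x^m$.

In epoch $m+1$, the probes of $\mathcal X_i$ make at most $\ell_02^i$ pulls in expectation, each with gap at most $u_m+2^{1-i}$. The regret of that epoch is thus at most $\ell_{m+1}u_m+2(m+1)\ell_0$.

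The recursion for $g_*^m$ gives
$$\ell_mg_*^m\le\tfrac12\ell_{m-1}g_*^{m-1}+\ell_0+2\kappa\sqrt{2d}\,C_m .$$
Summing it yields $\sum_m\ell_{m+1}u_m=O(\ell_0M+\sqrt d\sum_mC_m)$. The first epoch costs at most $2\ell_0$. Therefore
$$R(T)=O(\ell_0M^2+\sqrt d\,C)=\widetilde O(d^{3/2})+O(\sqrt d\,C).$$

**Lower bound.** We use the nearly orthogonal construction of [18]. Let $\gamma=\sqrt{4\ln(2T)/(d-1)}$. If $\gamma>1/2$, then $d=O(\log T)$, and the bound $\lfloor C\rfloor/2$ from Appendix A.2 suffices with two orthogonal arms.

Otherwise, Hoeffding's inequality for random sign vectors gives $2T$ unit vectors $z_i\in\mathbb R^{d-1}$ with $|\langle z_i,z_j\rangle|\le\gamma$ for $i\ne j$. Take the arms $(1,z_i)$, choose $i^*$ uniformly, and use the linear means
$$\mu_i=\tfrac12+\tfrac14\langle z_i,z_{i^*}\rangle .$$
Every arm other than $i^*$ has gap at least $1/8$ and angle within $\gamma$ of $\pi/4$.

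During the first $T'=\min\{T,\lfloor C/\gamma\rfloor\}$ rounds, the adversary changes all these angles to $\pi/4$, at total cost at most $C$. In these rounds, until $i^*$ is pulled, the interaction is the same as if all arms had angle $\pi/4$. So $i^*$ is pulled in them with probability at most $T'/(2T)\le1/2$. The regret is at least
$$T'/16=\Omega\big(\min\{T,\ C\sqrt{d/\log T}\}\big).\qquad\square$$
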